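# On the Efficient Inference of Risk Prices with Highly Correlated Factors and Many Test Assets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Risk prices are routinely estimated from nearly collinear factors and from as many test assets as time periods, or more. The classical efficiency bound is then generally unattainable. This paper finds the attainable bound in the Gaussian model with a fixed number of factors, together with a closed-form estimator that reaches it. The estimator takes a harmonic mean of factor moments over blocks of principal components of returns. Its confidence interval is uniformly valid for any number of assets, any covariance matrix and any strength of identification. If the number of assets grows more slowly than the squared sample size and the factors are imperfectly spanned, no valid interval is asymptotically shorter. This holds even against procedures that know all covariances up to a rotation of the assets, and it needs no factor structure or limiting spectrum. An example shows that a large cross section can square the variance inflation caused by collinearity.

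JEL classification: C13, C55, C58, G12
Keywords: Stochastic Discount Factor, Efficiency Bound, Weak Identification, Many Test Assets

# 1 Introduction

Whether a factor enters the stochastic discount factor (SDF) is usually decided by regressing average returns on estimated covariances between returns and factors. Feng et al. (2020) use double LASSO selection in this regression. Sun (n.d.) documents correlations above 0.9 among its regressors and proposes a de-biased Ordered-Weighted-LASSO (OWL) estimator, so that risk prices can be tested despite the collinearity.

That proposal leaves open how precisely such risk prices can be learned. Its theory treats the regressors as observed and the rows as weakly dependent. In the application, the regressors are estimated from $T=519$ months, and the rows are the decile portfolios of 80 characteristics. With a fixed number $N$ of assets, generalized least squares would be efficient. When $N$ is comparable to $T$, the efficient weights generally cannot be estimated consistently. Collinearity makes this worse, because the differences between similar factors are the weakest signals in the cross section.

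This paper determines what can be achieved in that regime. First, we construct an estimator whose confidence interval is valid uniformly over all $N$ and all Gaussian covariance structures (Theorem 2.1). Then we prove that it is efficient, with the exact constant, around each individual model satisfying two further conditions (Theorem 2.2). The same theorem shows that one observable eigenvalue tells whether root-$T$ estimation is possible at all. Finally, we evaluate the bound in closed form for a benchmark design (Proposition 3.1).

The main step is Lemma 2. It computes the score of a likelihood that is integrated over all rotations of the assets, for an arbitrary spectrum, by two integrations by parts on the orthogonal group.

**Related literature** Shanken (1992) gives the theory for fixed $N$, and Kleibergen (2009) treats weak identification. For large $N$, Giglio and Xiu (2021), Anatolyev and Mikusheva (2022) and Giglio et al. (2025) analyse particular estimators of risk premia. Kozak et al. (2020) shrink along principal components, and Zhao and Zhuang (2026) develop ridge tests of pricing models.

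The closest optimality results concern many instruments. Following Bekker (1994), Chioda and Jansson (2009), Anderson et al. (2010) and Kolesár (2018) show that limited information maximum likelihood (LIML) is efficient within classes of procedures that use the instruments only through their span. This requires fewer instruments than observations. Hansen and Kozbur (2014) and Carrasco and Tchuente (2015) allow more instruments, without a matching lower bound when the first stage cannot be consistently estimated. Mikusheva and Sun (2022) find the threshold for consistency. To our knowledge, no sharp bound was available for $N\ge T$ in this regime. Even for $N<T$, our variance can be far below the LIML variance.

Several ingredients are borrowed. Weighting by spectral bands goes back to Hannan (1963), and our harmonic mean parallels Kolmogorov's interpolation formula for time series. Rotation-equivariant benchmarks are familiar from covariance estimation (Ledoit and Péché, 2011). The conditioning argument is in the spirit of Kleibergen (2009). Lemma 1 is an instance of the orthogonality of mixed parameters (Barndorff-Nielsen, 1978).

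Section 2 defines the estimator and states its properties. Section 3 works out an example, and Section 4 concludes. All proofs are in Appendix A.

# 2 Model

**Notation** We write $\iota$ for the $T$-vector of ones, $M^+$ for the Moore–Penrose inverse and $\preceq$ for the positive semidefinite order. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The size of an index set, or the Lebesgue measure of a subset of $\mathbb R$, is $|\cdot|$. Finally, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

## 2.1 The harmonic-mean estimator

We observe excess returns $R_t\in\mathbb R^N$ and factors $f_t\in\mathbb R^K$ for $t=1,\dots,T$. Let $\Sigma_R$ and $\Sigma_f$ be their covariance matrices, and let $C=\mathrm{Cov}(R_t,f_t)$. The SDF $1-b'(f_t-\mathrm Ef_t)$ prices the assets:
$$\mathrm ER_t=Cb. \tag{1}$$
The factor mean is unrestricted. The target is $e'b$ for a given $e\ne0$, such as one risk price or the sum over a group of similar factors. Write $\theta^2=b'\Sigma_fb$.

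Let $R$ be the $T\times N$ matrix of returns, not demeaned, and let $F_c$ be the $T\times K$ matrix of demeaned factors. Put
$$\hat\Sigma_f=F_c'F_c/T,\qquad X=(\iota,F_c),\qquad S=X'X/T .$$
Let $v_1,\dots,v_T$ be eigenvectors of $RR'$, with eigenvalues $\ell_1\ge\dots\ge\ell_T$. If $N<T$, use a uniformly random orthonormal basis of the null space.

Partition $\{1,\dots,T\}$ into consecutive blocks $I$ with $L\le|I|<2L$. Set $P_I=\sum_{i\in I}v_iv_i'$ and $w_I=|I|/T$, and define
$$H=S^{1/2}\Big\{\sum_Iw_I\big(X'P_IX/|I|\big)^{-1}\Big\}S^{1/2}. \tag{2}$$
The block moment matrices have arithmetic mean $S$, so $H\succeq I_{K+1}$. Let $h_0\le h_1$ be the two smallest eigenvalues of $H$, and let $\hat q$ be an eigenvector for $h_0$. The *harmonic-mean estimator* $\hat b$ is given by
$$(1,-\hat b')'\ \propto\ S^{-1/2}\hat q . \tag{3}$$

To see the idea, note that the SDF series has no systematic relation to the principal components of returns, so its variation is spread evenly over the blocks. A factor that returns can track is spread unevenly. The gap between the arithmetic and harmonic means measures this unevenness, and (3) picks the most even combination of the constant and the factors.

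With $\hat\theta^2=\hat b'\hat\Sigma_f\hat b$ and $\hat G=(\hat b,I_K)S^{-1/2}$, put
$$\hat V_1=(1+\hat\theta^2)\,\hat G(H-h_0I)^+\hat G',\qquad \hat V=\hat V_1+(1+\hat\theta^2)\hat\Sigma_f^{-1}+\hat b\hat b' . \tag{4}$$
The confidence interval is
$$\hat{\mathcal C}=\begin{cases}e'\hat b\pm z_\alpha\sqrt{e'\hat Ve/T},& h_1\ge1+L^{-1/4},\\ \mathbb R,&\text{otherwise.}\end{cases} \tag{5}$$
We also report $\mathbb R$ if (3) has no unique solution. Some unbounded outcomes are unavoidable when $b$ may be unidentified (Dufour, 1997).

## 2.2 Asymptotic properties

**Assumption 1.** *The pairs $(R_t,f_t)$ are i.i.d. Gaussian with a nonsingular covariance matrix, and (1) holds. The number $K$ is fixed and $\theta\le\bar\theta$ for a constant $\bar\theta$.*

Everything else, including $N$ and the conditioning of $\Sigma_f$ and $C$, may vary freely with $T$.

**Theorem 2.1** (Validity). *Let $L\to\infty$ with $L\le T$. Then*
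$$\liminf_{T\to\infty}\ \inf\ \mathbb P(e'b\in\hat{\mathcal C})\ge1-\alpha ,$$
*where the infimum is over all $N$, all $e\neq0$ and all laws satisfying Assumption 1. Along any sequence of such laws with $\mathbb P(h_1\ge1+L^{-1/4})\to1$,*
$$Z:=\frac{\sqrt T\,e'(b-\hat b)}{\sqrt{e'\hat Ve}}\ \to_d\ \mathbb N(0,1).$$

Proof: see Appendix A.1.

**Remark 1** The procedure is equivariant under nonsingular linear transformations of the factors. Correlation among the factors therefore affects the length of (5) but not its validity, and no compatibility condition is needed.

## 2.3 Efficiency

Fix a sequence of models, marked by the index 0, that satisfies Assumption 1 and the following.

**Assumption 2.**

*(a) $C_0'\Sigma_{R,0}^{-1}C_0\preceq(1-c)\Sigma_{f,0}$ for a constant $c>0$.*

*(b) $L\to\infty$ and $L^2(N+T)\Lambda^2/T^2\to0$, where $\Lambda=\log\{(N+T)\operatorname{cond}(\Sigma_{R,0})\}$.*

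Part (a) excludes perfectly spanned factors. Any model can be made to satisfy it by adding a small multiple of $C\Sigma_f^{-1}C'$ to $\Sigma_R$, which is a small unpriced common shock. Part (b) holds with $L=\lceil\log^2T\rceil$ whenever $N\le T^{2-\epsilon}$ for some $\epsilon>0$ and the condition number grows polynomially. The first-order theory thus needs no data-driven tuning.

Parametrize a model by
$$\lambda=\Sigma_fb,\qquad \Sigma_f,\qquad B=C\Sigma_f^{-1},\qquad \Sigma_e=\Sigma_R-B\Sigma_fB',$$
and the factor mean. By Remark 1 we take $\Sigma_{f,0}=I$, so that $\lambda_0=b_0$. For $\sigma\ge1$, let $\mathcal N_T(\sigma)$ contain the models
$$\lambda=b_0+\frac{\sigma\Delta_1}{\sqrt T},\quad \Sigma_f=I+\frac{\sigma\Delta_2}{\sqrt T},\quad B=OB_0G,\quad G=I+\frac{\sigma\Delta_3}{\sqrt T},\quad \Sigma_e=O\Sigma_{e,0}O'. \tag{6}$$
Here $O$ is any orthogonal matrix, $\Delta_2$ is symmetric, all entries of the $\Delta_k$ lie in $[-1,1]$, and the factor mean is arbitrary. A researcher who is told $\mathcal N_T(\sigma)$ knows everything except the factor mean, a rotation of the assets and finitely many local parameters.

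Let $\Pi_\sigma$ be the following prior on $\mathcal N_T(\sigma)$. The matrix $O$ is Haar distributed, the factor mean is $\mathbb N(0,I)$, and the free entries of the $\Delta_k$ have density $\cos^2(\pi x/2)$ on $[-1,1]$, all independently.

**Theorem 2.2** (Efficiency bound). *Let the central models satisfy Assumptions 1 and 2, and let $g\in(0,1]$. Probabilities and expectations are taken under $\Pi_\sigma$.*

1. *There is a constant $c_g$, depending only on $(g,K,\bar\theta)$, such that for all data-dependent Borel sets $\mathcal A\subset\mathbb R$,*
$$\limsup_{T\to\infty}\Big|\mathrm E\Big[\mathbf 1\{h_1\ge1+g\}\Big(\mathbf 1\{Z\in\mathcal A\}-\int_{\mathcal A}d\Phi\Big)\Big]\Big|\le\frac{c_g}{\sigma}. \tag{7}$$

2. *There is a constant $c'$, depending only on $(K,\bar\theta)$, such that for every estimator $\check b$ and every $M>0$,*
$$\limsup_{T\to\infty}\mathbb P\big(\sqrt T\|\check b-b\|<M,\ h_1<1+g\big)\le c'M\big(\sqrt g+1/\sigma\big). \tag{8}$$

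Proof: see Appendix A.2.

**Corollary 2.1** (Shortest interval). *Suppose in addition that $\mathbb P(h_1\ge1+g)\to1$ under the central models, for some $g>0$. Let $\mathcal C$ be any confidence set for $e'b$ with asymptotic coverage at least $1-\alpha$ uniformly on $\mathcal N_T(\sigma)$, for each $\sigma$. Then*
$$\lim_{\sigma\to\infty}\ \liminf_{T\to\infty}\ \sup_{\mathcal N_T(\sigma)}\mathrm E\,\frac{|\mathcal C|}{|\hat{\mathcal C}|}\ \ge\ 1,$$
*where the ratio is set to zero if $\hat{\mathcal C}=\mathbb R$.*

Proof: see Appendix A.3.

**Remark 2** By (7), the posterior of $e'b$ is approximately $\mathbb N(e'\hat b,\,e'\hat Ve/T)$, although the prior uses the central model and $\hat b$ does not. By (8), when $h_1$ approaches one, no estimator recovers the vector $b$ at the root-$T$ rate throughout these neighbourhoods.

**Remark 3** Many estimators are unchanged when the assets are rotated. Examples are cross-sectional least squares without an intercept, its generalized, ridge and principal component versions, LIML, and the de-biased OWL estimator with given tuning parameters. For these the rotation in (6) is immaterial, so the bound applies within $O(T^{-1/2})$ of the central model. A method that exploits a known special basis, such as sparse exposures, may do better on models that have this structure.

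# 3 An analytical example

**Proposition 3.1.** *Under Assumption 1, let $\Sigma_R=I_N$, $\Sigma_f=I_K$ and $b=0$, and let $C'C$ be a fixed matrix with eigenvalues in $(0,1)$. Suppose $N/T\to\gamma\in(0,\infty)$, $L\to\infty$ and $L/T\to0$. Then $\hat V\to_p\Gamma_\gamma(C'C)^{-1}$, where the function*
$$\Gamma_\gamma(\rho)=\frac{\gamma+\rho-\sqrt{(\gamma+\rho)^2-4\gamma\rho^2}}{2\gamma}$$
*is applied to the eigenvalues.*

Proof: see Appendix A.4.

The fixed-$N$ bound in this design is $(C'C)^{-1}$. For $\gamma<1$ one could use just two blocks, the column space of $R$ and its complement. The same calculation then gives $1/\rho+\gamma(1-\rho)/\{(1-\gamma)\rho^2\}$, which is Bekker's formula for LIML.

**Table 1.** Asymptotic variance of $\sqrt T\,\hat b_1$

| $C'C$ | $N/T$ | Fixed-$N$ bound | LIML formula | Attainable bound |
|---|---|---|---|---|
| $0.5$ | 0.8 | 2 | 10 | 4.49 |
| $0.5$ | 1.5 | 2 | undefined | 7.16 |
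| $2\times2$, diagonal $0.4$, correlation $0.9$ | 1.5 | 13.2 | undefined | 482 |

For small $\rho$ we have $\Gamma_\gamma(\rho)\sim\rho^2/\gamma$. If the two columns of $C$ have correlation $r$ close to one, the classical variance grows like $(1-r)^{-1}$, while the attainable variance grows like $(1-r)^{-2}$. By Corollary 2.1, no penalty or bias correction avoids this cost while remaining valid over rotations of the assets.

# 4 Concluding remarks

We have found the efficiency bound for risk prices when test assets are too numerous for their optimal weights to be learned, and an interval that attains it without knowledge of the covariance structure.

The results assume i.i.d. Gaussian data, a correctly specified SDF and a fixed number of factors. They make no use of sparsity. The approximation also needs blocks that are long relative to $K$, so it does not by itself cover 81 factors with 519 observations. We have not established the corresponding bound for a sparse SDF with rapidly growing $K$.

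# References

Anatolyev, S. and A. Mikusheva (2022): "Factor models with many assets: Strong factors, weak factors, and the two-pass procedure," *Journal of Econometrics*, 229.

Anderson, T. W., N. Kunitomo, and Y. Matsushita (2010): "On the asymptotic optimality of the LIML estimator with possibly many instruments," *Journal of Econometrics*, 157.

Barndorff-Nielsen, O. (1978): *Information and Exponential Families in Statistical Theory*, Wiley.

Bekker, P. A. (1994): "Alternative approximations to the distributions of instrumental variable estimators," *Econometrica*, 62.

Carrasco, M. and G. Tchuente (2015): "Regularized LIML for many instruments," *Journal of Econometrics*, 186.

Chen, L. H. Y., L. Goldstein, and Q.-M. Shao (2011): *Normal Approximation by Stein's Method*, Springer.

Chioda, L. and M. Jansson (2009): "Optimal invariant inference when the number of instruments is large," *Econometric Theory*, 25.

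Dufour, J.-M. (1997): "Some impossibility theorems in econometrics with applications to structural and dynamic models," *Econometrica*, 65.

Feng, G., S. Giglio, and D. Xiu (2020): "Taming the factor zoo: A test of new factors," *Journal of Finance*, 75.

Giglio, S. and D. Xiu (2021): "Asset pricing with omitted factors," *Journal of Political Economy*, 129.

Giglio, S., D. Xiu, and D. Zhang (2025): "Test assets and weak factors," *Journal of Finance*, 80.

Hannan, E. J. (1963): "Regression for time series," in *Time Series Analysis*, ed. M. Rosenblatt, Wiley.

Hansen, C. and D. Kozbur (2014): "Instrumental variables estimation with many weak instruments using regularized JIVE," *Journal of Econometrics*, 182.

Kleibergen, F. (2009): "Tests of risk premia in linear factor models," *Journal of Econometrics*, 149.

Kolesár, M. (2018): "Minimum distance approach to inference with many instruments," *Journal of Econometrics*, 204.

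Kozak, S., S. Nagel, and S. Santosh (2020): "Shrinking the cross-section," *Journal of Financial Economics*, 135.

Ledoit, O. and S. Péché (2011): "Eigenvectors of some large sample covariance matrix ensembles," *Probability Theory and Related Fields*, 151.

Marchenko, V. A. and L. A. Pastur (1967): "Distribution of eigenvalues for some sets of random matrices," *Mathematics of the USSR-Sbornik*, 1.

Mikusheva, A. and L. Sun (2022): "Inference with many weak instruments," *Review of Economic Studies*, 89.

Shanken, J. (1992): "On the estimation of beta-pricing models," *Review of Financial Studies*, 5.

Sun, C. (n.d.): "On the inference of a LASSO-type estimator with highly correlated variables," working paper, Bayes Business School.

Zhao, P. and D. Zhuang (2026): "Cauchy-aggregated ridge tests for high-dimensional factor pricing models," arXiv:2610.06112.

# A Technical proofs

## A.1 Proof of Theorem 2.1

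*Proof.* It suffices to argue along an arbitrary sequence of models. By equivariance we take $\|e\|=1$ and $\Sigma_f=I$. For later use we allow $\Sigma_f=I+O(T^{-1/2})$. Passing to subsequences, we assume that $b$ and $e$ converge.

Let $a=\lambda+\bar f-\mathrm Ef_t$ and $F=F_c+\iota a'$. Then
$$R=FB'+E, \tag{A.1}$$
where $F$ and $E$ are independent, with i.i.d. rows distributed as $\mathbb N(\lambda,\Sigma_f)$ and $\mathbb N(0,\Sigma_e)$. Define
$$Q=F'F/T=\hat\Sigma_f+aa',\qquad Q_*=\Sigma_f+\lambda\lambda',\qquad \tilde b=\hat\Sigma_f^{-1}a,\qquad \tilde\theta^2=a'\tilde b,$$
$$U=FQ^{-1/2},\qquad m=\frac{\iota-F_c\tilde b}{\sqrt{T(1+\tilde\theta^2)}} .$$
Then $U'U=TI$, $\|m\|=1$ and $F'm=0$. Moreover,
$$\iota=FQ^{-1}a+\{T/(1+\tilde\theta^2)\}^{1/2}m. \tag{A.2}$$

**Part I.** We first treat the factor moments.

**Lemma 1.** *The vector $n_2=\sqrt T(\tilde b-b)$ and the symmetric matrix $\sqrt T(Q-Q_*)$ converge jointly in total variation to independent, nondegenerate, centered Gaussians. The first has covariance $\lim\{(1+\theta^2)I+bb'\}$.*

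*Proof.* The Gaussian vector $x=\sqrt T(a-\lambda)$ is independent of $W=\sqrt T(\hat\Sigma_f-\Sigma_f)$. By the Wishart density and Stirling's formula, their joint density converges locally uniformly to a Gaussian density.

The pair in the lemma is a smooth transformation of $(x,W)$, with linearization $(x-Wb,\ W+bx'+xb')$. For symmetric $M$, the limiting covariance of $x-Wb$ with $\operatorname{tr}\{M(W+bx'+xb')\}$ is $2Mb-2Mb=0$. Each component is nondegenerate, so the linearization is invertible, and the first component has the stated covariance. Change of variables and Scheffé's lemma finish the proof. □

**Part II.** We next expand $H$. Set
$$M_I=U'P_IU/|I|,\qquad J=\sum_Iw_IM_I^{-1},\qquad D=J-I,$$
$$\hat U=\sum_IP_IUM_I^{-1},\qquad \zeta=\hat U'm .$$
Then $\hat U'U=TI$ and $(\hat U-U)'(\hat U-U)=TD$. Let
$$q=S^{1/2}(1,-\tilde b')'/(1+\tilde\theta^2)^{1/2},\qquad \Xi=S^{1/2}(a,I_K)'Q^{-1/2}.$$
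The matrix $(q,\Xi)$ is orthogonal, and $XS^{-1/2}(q,\Xi)=(\sqrt Tm,U)$. Write $H_{00},H_{10},H_{11}$ for the blocks of $H$ in this basis.

Condition on $F$. By (A.1), the law of $(R,\{P_I\})$ is invariant under orthogonal maps of $\mathbb R^T$ that fix the columns of $F$. The quantities $J$, $\zeta$ and the blocks of $H$ are unchanged when one orthogonal map is applied to all of $R$, $\{P_I\}$, $F$ and $m$. This has two consequences:

- The conditional law of $D$ depends on $F$ only through $Q$.
- We may replace $m$ by $\xi_\perp/\|\xi_\perp\|$, where $\xi_\perp=(I-UU'/T)\xi$ and $\xi\sim\mathbb N(0,I_T)$ is independent of everything else.

Put $\kappa=T/\|\xi_\perp\|^2=1+O_p(T^{-1/2})$. Then
$$\zeta=\sqrt\kappa\,D^{1/2}n_1,\qquad n_1\sim\mathbb N(0,I_K)\text{ independent of }(F,D). \tag{A.3}$$

Regress $P_I\xi_\perp$ on $P_IU$, with coefficient $\beta_I$ and residual sum of squares $r_I$. The residuals are projections of $\xi$ on mutually orthogonal subspaces, all orthogonal to the columns of every $P_{I'}U$. Hence the $r_I$ are independent $\chi^2_{|I|-K}$ variables, independent of all the $\beta_I$. With $t_I=|I|/r_I$ we have $\mathrm E(t_I-1)^2=O(1/L)$. The partitioned inverse formula gives
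$$H_{00}=\kappa^{-1}\sum_Iw_It_I,\qquad H_{10}=-\kappa^{-1/2}\sum_Iw_It_I\beta_I,\qquad H_{11}=J+\sum_Iw_It_I\beta_I\beta_I'.$$

We have $\sqrt T\sum_Iw_I\beta_I=D^{1/2}n_1$. Taking variances over $\xi$ only, for any constants $c_I$,
$$\mathrm{Var}(\beta_I)\preceq M_I^{-1}/|I|,\qquad \mathrm{Var}\Big(\sqrt T\sum_Iw_Ic_I\beta_I\Big)\preceq\sum_Iw_Ic_I^2M_I^{-1}.$$
Apply the second bound with $c_I=t_I-1$. By Markov's inequality, each of
$$H_{00}-1,\qquad J^{-1/2}\big(\sqrt TH_{10}+D^{1/2}n_1\big),\qquad J^{-1/2}(H_{11}-J)J^{-1/2} \tag{A.4}$$
is $O_p(L^{-1/2})$. Thus $H$ lies between $(1\pm O_p(L^{-1/2}))\operatorname{diag}(1,J)$ in this basis. Since $J\succeq I$,
$$h_0=1+O_p(L^{-1/2}),\qquad h_1=\lambda_{\min}(J)\{1+O_p(L^{-1/2})\}. \tag{A.5}$$

**Part III.** Let $\mathcal D=\{\lambda_{\min}(D)\ge L^{-1/4}/2\}$. By (A.5), the probability that $h_1\ge1+L^{-1/4}$ while $\mathcal D$ fails tends to zero.

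On $\mathcal D$ we have $J\preceq3L^{1/4}D$, so (A.4) and (A.5) yield
$$H_{11}-h_0I=D^{1/2}\{I+o_p(1)\}D^{1/2},\qquad \sqrt TH_{10}=-D^{1/2}\{n_1+o_p(1)\}.$$
Therefore $\hat q\propto q+\Xi x$, where
$$x=-(H_{11}-h_0I)^{-1}H_{10}=T^{-1/2}D^{-1/2}\{n_1+o_p(1)\}.$$
With $y=(1+\tilde\theta^2)^{1/2}Q^{-1/2}x$, definition (3) gives $\hat b-\tilde b=-\hat\Sigma_f^{-1}Qy/(1+a'y)$. Since $\|D^{-1}\|=O(L^{1/4})$ and $L\le T$,
$$\sqrt T(\hat b-\tilde b)=-(1+\theta^2)^{1/2}Q_*^{1/2}D^{-1/2}\{n_1+o_p(1)\}+o_p(1). \tag{A.6}$$

Because $\hat G\hat q=0$, the pseudo-inverse in (4) may be replaced by the generalized inverse $\Xi(H_{11}-h_0I)^{-1}\Xi'$. Also,
$$\hat G\Xi=(I+\hat ba')Q^{-1/2}=Q_*^{1/2}+O_p(L^{1/8}T^{-1/2}).$$
Consequently $e'\hat Ve/e'Ve\to_p1$ on $\mathcal D$, where
$$V=V_1+(1+\theta^2)I+bb',\qquad V_1=(1+\theta^2)Q_*^{1/2}D^{-1}Q_*^{1/2}. \tag{A.7}$$
Where $D^{-1}$ is bounded, the same expansions give $\hat V_1=V_1+o_p(1)$.

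The conditional law of $D$ given $F$ depends only on $Q$. By Lemma 1 and (A.3), the law of $(n_1,n_2,D)$ is therefore within $o(1)$ in total variation of a product law with Gaussian first two components. By (A.6) and (A.7), for each real $z$,
$$\mathbb P(Z\le z,\ \mathcal D)=\Phi(z)\,\mathbb P(\mathcal D)+o(1).$$
Both claims follow. □

## A.2 Proof of Theorem 2.2

*Proof.* Part I approximates the integrated score in a centered model. Part II transfers the approximation to the pricing model, and Part III applies Stein's method to the posterior.

**Part I.**

**Lemma 2.** *Let $O$ be Haar distributed. Given $O$, let $R$ have i.i.d. $\mathbb N(0,O\Sigma O')$ rows, and let $F=ROA+\eta\Psi^{1/2}$, where $\eta$ is an independent standard Gaussian matrix. Suppose that $\operatorname{tr}(A'\Sigma A)$, $\Psi$ and $\Psi^{-1}$ are bounded, and that Assumption 2(b) holds for $\Sigma$. Let $p(F\mid R)$ be the conditional density with $O$ integrated out, and put*
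$$\hat\phi=\sum_IP_IF\big(F'P_IF/|I|\big)^{-1}.$$
*Then*
$$\|\nabla_F\log p(F\mid R)+\hat\phi\|^2=o_p(T),\qquad \sum_Iw_I\big\|(F'P_IF/|I|)^{-1}\big\|=O_p(1).$$

*Proof.* After a linear change of $F$ we may take $\Psi=I$. Conditioning on $R$ includes the basis $v_1,\dots,v_T$. Put $Y=ROA$ and
$$\phi=\mathrm E[\eta\mid R,F]=-\nabla_F\log p(F\mid R).$$
Write $R=\sum_{i\le r}\sqrt{\ell_i}\,v_iu_i'$, where $r=\min(N,T)$. For a $T\times K$ matrix such as $F$, write $F_i=F'v_i$, and let $F_I$ be the matrix with rows $F_i'$, $i\in I$. Define
$$W_{ij}=u_i'O\Sigma^{-1}O'u_j,\qquad d_i=\mathrm E[W_{ii}\mid R],\qquad y_i=\mathrm E[\|Y_i\|^2\mid R].$$

*Step 1: two identities.* Fix $i<j\le r$ and let $\varrho=\sqrt{\ell_i/\ell_j}$. Let $\partial$ be the derivative along the left rotation of $O$ for which $\partial(u_i'O)=u_j'O$ and $\partial(u_j'O)=-u_i'O$. Then
$$\partial W_{ii}=-\partial W_{jj}=2W_{ij},\quad \partial W_{ij}=W_{jj}-W_{ii},\quad \partial Y_i=\varrho Y_j,\quad \partial Y_j=-\varrho^{-1}Y_i .$$
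Such derivatives integrate to zero under Haar measure.

The density of $O$ given $R$ is proportional to $\exp(-\frac12\sum_k\ell_kW_{kk})$. Its logarithmic derivative is $-(\ell_i-\ell_j)W_{ij}$. Integrating by parts against $W_{ij}$ gives
$$(\ell_i-\ell_j)\,\mathrm E[W_{ij}^2\mid R]=d_j-d_i . \tag{A.8}$$
In particular, $d_1\le\dots\le d_r$.

The density of $O$ given $(R,F)$ has the extra factor $\exp(-\frac12\|F-Y\|^2)$. Its logarithmic derivative has mean zero:
$$\mathrm E\big[-(\ell_i-\ell_j)W_{ij}+\varrho\,\eta_i'Y_j-\varrho^{-1}\eta_j'Y_i\ \big|\ R,F\big]=0 . \tag{A.9}$$
Let $\omega_{ij}=\phi_i'F_j-\phi_j'F_i$. Since $\eta_i'F_j-\eta_j'F_i=\eta_i'Y_j-\eta_j'Y_i$, equation (A.9) shows that
$$\omega_{ij}=\mathrm E\big[(\ell_i-\ell_j)W_{ij}+(1-\varrho)\eta_i'Y_j-(1-\varrho^{-1})\eta_j'Y_i\ \big|\ R,F\big].$$
Jensen's inequality and (A.8) now give
$$\mathrm E[\omega_{ij}^2\mid R]\le3(\ell_i-\ell_j)(d_j-d_i)+3(\varrho-1)^2(y_i+y_j). \tag{A.10}$$

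*Step 2: most blocks are narrow.* For a block $I=\{i_1,\dots,i_2\}$ with $i_2\le r$, put
$$\delta_I=\log(\ell_{i_1}/\ell_{i_2}),\qquad \epsilon_I=\ell_{i_2}(d_{i_2}-d_{i_1}).$$
The matrix $RO\Sigma^{-1/2}$ is standard Gaussian. Its squared operator norm has mean $O(N+T)$, and its smallest nonzero singular value is at least a fixed negative power of $N+T$ with probability tending to one. Hence
$$\sum_I\delta_I\le\log(\ell_1/\ell_r)=O_p(\Lambda).$$
Each $\ell_kW_{kk}$ is at most that squared operator norm, so $\max_k\ell_kd_k=O_p(N+T)$. Summation by parts gives
$$\sum_I\epsilon_I\le\sum_{k<r}\ell_{k+1}(d_{k+1}-d_k)\le\ell_rd_r+\sum_{k<r}\ell_kd_k\Big(1-\frac{\ell_{k+1}}{\ell_k}\Big)=O_p\{(N+T)\Lambda\}.$$
Also, $\bar y=T^{-1}\sum_iy_i$ has bounded mean.

Fix $\tau\in(0,1)$. Call a block *good* if it lies in $\{r+1,\dots,T\}$, or if it lies in $\{1,\dots,r\}$ and
$$\delta_I\le\frac{L}{\tau T}\sum_{I'}\delta_{I'},\qquad \epsilon_I\le\frac{L}{\tau T}\sum_{I'}\epsilon_{I'},\qquad \frac1{|I|}\sum_{i\in I}y_i\le\frac{\bar y}{\tau}.$$
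The remaining blocks have total weight at most $5\tau+2L/T$.

Let $\omega_I=\phi_IF_I'-F_I\phi_I'$. On good blocks of the first kind, $Y_I=0$ and $\phi_I=F_I$, so $\omega_I=0$. On those of the second kind, uniformly over $i,j\in I$, we have $\varrho-1=o_p(1)$ and
$$(\ell_i-\ell_j)(d_j-d_i)\le(e^{\delta_I}-1)\,\epsilon_I=O_p\Big(\frac{L^2(N+T)\Lambda^2}{\tau^2T^2}\Big)=o_p(1).$$
Furthermore, $F_I'\phi_I-|I|I_K$ is the conditional mean of $Y_I'\eta_I+\eta_I'\eta_I-|I|I_K$. Given $R$, its second moment is therefore at most $K\sum_{i\in I}y_i+K(K+1)|I|$. Combining these facts with (A.10),
$$\max_{I\text{ good}}\mathrm E[\chi_I\mid R]=o_p(1),\qquad \chi_I:=\frac{\|\omega_I\|^2+\|F_I'\phi_I-|I|I_K\|^2}{|I|^2}. \tag{A.11}$$

*Step 3: conclusion.* Let $\Pi_I^\perp$ project off the columns of $F_I$. Direct multiplication shows that
$$\phi_I-\hat\phi_I=\Pi_I^\perp\,\omega_IF_I(F_I'F_I)^{-1}+F_I(F_I'F_I)^{-1}\big(F_I'\phi_I-|I|I_K\big).$$
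The two terms are orthogonal. Hence
$$k_I:=\|\phi_I-\hat\phi_I\|^2/|I|\le\nu_I\chi_I,\qquad \nu_I:=|I|\operatorname{tr}(F_I'F_I)^{-1}.$$

Given $(R,O)$, each diagonal entry of $(F_I'F_I)^{-1}$ is the inverse squared distance of one column from the span of the others. That squared distance is stochastically at least $\chi^2_{|I|-K+1}$. Thus $\mathrm E[\nu_I^2\mid R]$ is bounded by a constant, which proves the second claim of the lemma.

Since $k_I\le2\|\phi_I\|^2/|I|+2\nu_I$ and $\phi$ is a conditional mean of $\eta$, the moment $\mathrm E[k_I^2\mid R]$ is also bounded by a constant. With all expectations conditional on $R$, Hölder's inequality gives
$$\mathrm Ek_I\le(\mathrm Ek_I^{1/2})^{2/3}(\mathrm Ek_I^2)^{1/3}\le(\mathrm E\nu_I\ \mathrm E\chi_I\ \mathrm Ek_I^2)^{1/3}.$$
By (A.11), the good blocks contribute $o_p(1)$ to $\mathrm E[\sum_Iw_Ik_I\mid R]$. The others contribute $O(\tau+L/T)$. As $\tau$ is arbitrary and $\sum_Iw_Ik_I=\|\phi-\hat\phi\|^2/T$, the lemma follows. □

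**Part II.** We may assume that $\|e\|=1$ and that $b_0$ converges. Fix the $\Delta_k$ in (6). Let $p_2$ be the density of $R$ given $F$ in (A.1), with $O$ integrated out. It depends on $(F,G)$ only through $FG'$. Put
$$\mathcal S=\nabla_F\log p_2=\mathrm E[E\Sigma_e^{-1}B\mid R,F].$$
The identity $(\Sigma_f-C'\Sigma_R^{-1}C)^{-1}=\Sigma_f^{-1}+B'\Sigma_e^{-1}B$ and Assumption 2(a) show that $B'\Sigma_e^{-1}B$ is bounded. By Jensen's inequality,
$$T^{-1/2}\iota'\mathcal S\ \text{ and }\ T^{-1/2}F'\mathcal S\ \text{ are bounded in }L^2. \tag{A.12}$$

Consider the auxiliary model that keeps the law of $R$ given $F$, but draws the rows of $F$ from $\mathbb N(0,Q_*)$. It satisfies the hypotheses of Lemma 2 with
$$\Sigma=\Sigma_{e,0}+B_0GQ_*G'B_0',\qquad \Psi^{-1}=Q_*^{-1}+B'\Sigma_e^{-1}B,\qquad A'\Sigma A\preceq Q_* ,$$
because $\Sigma$ lies between constant multiples of $\Sigma_{R,0}$. In that model $\nabla_F\log p(F\mid R)=\mathcal S-FQ_*^{-1}$ and $\hat\phi=\hat UQ^{-1/2}$. Hence
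$$\|\mathcal S-FQ_*^{-1}+\hat UQ^{-1/2}\|^2=o_p(T),\qquad J=O_p(1). \tag{A.13}$$

By rotation invariance in $\mathbb R^T$, the conditional law of these two quantities given $F$ depends only on $Q$, and it is the same in both models. In each model $\sqrt T(Q-Q_*)$ converges in total variation to a nondegenerate Gaussian. The two laws of $Q$ are therefore contiguous, so (A.13) also holds in the pricing model.

As in Appendix A.1, $m$ may be treated as an independent uniform unit vector orthogonal to $F$. For a fixed matrix $M$, such a vector has $\mathrm E\|m'M\|^2\le\|M\|^2/(T-K)$. Since $m'F=0$, (A.13) gives
$$m'\mathcal S=-\zeta'Q^{-1/2}+o_p(1). \tag{A.14}$$
By dominated convergence over the $\Delta_k$, these statements and those of Appendix A.1 hold under $\Pi_\sigma$.

**Part III.** Under $\Pi_\sigma$, the sample mean $\bar f$ is an independent $\mathbb N(0,I)$ vector plus $a-\lambda$. At a total variation cost of $O(T^{-1/2})$, we may treat it as independent of all remaining variables. The relevant data are then $F_c$, $R$ and the random basis.

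The posterior density of $(\lambda,\Sigma_f,G,a)$ is proportional to $\pi p_1p_2$, where $\pi$ is the prior density and
$$\log p_1=-\tfrac T2\log\det\Sigma_f-\tfrac T2\operatorname{tr}\big[\Sigma_f^{-1}\{\hat\Sigma_f+(a-\lambda)(a-\lambda)'\}\big].$$

*Step 1: directional derivatives.* Let $s,t\in\mathbb R^K$ be bounded functions of the data, and put $Q_0=I+b_0b_0'$. Holding the data fixed, let $\partial$ now denote the derivative in the direction
$$\partial a=\frac s{\sqrt T},\quad \partial\lambda=\frac{s+t}{\sqrt T},\quad \partial\Sigma_f=-\frac{tb_0'+b_0t'}{\sqrt T},\quad \partial G'=-\frac{Q_0^{-1}b_0s'}{\sqrt T}.$$
Differentiation gives
$$\sqrt T\,\partial b=s+\{(1+\theta_0^2)I+b_0b_0'\}t+o(1),\qquad \partial\log p_1=t'n_2+o_p(1). \tag{A.15}$$

By (A.2), the change in $FG'$ equals $(\delta F)G'$, where
$$\delta F=\frac{ms'}{(1+\tilde\theta^2)^{1/2}}+\frac F{\sqrt T}\big\{Q^{-1}as'-Q_0^{-1}b_0s'(G')^{-1}\big\}.$$
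The matrix in braces is $o_p(1)$. From (A.12) and (A.14),
$$\partial\log p_2=\operatorname{tr}(\mathcal S'\delta F)=-(1+\theta_0^2)^{-1/2}\zeta'Q^{-1/2}s+o_p(1). \tag{A.16}$$

By (A.12) and the form of $p_1$, the variable $\Upsilon=\partial\log(p_1p_2)$ is bounded in $L^2$. The prior has finite Fisher information, so $\mathrm E|\partial\log\pi|=O(1/\sigma)$. The constant here depends only on $K$, $\bar\theta$ and the bounds on $s$ and $t$.

The posterior density vanishes on the boundary of the prior support and has Gaussian tails in $a$. Hence, for bounded Lipschitz $\psi$ and any data-dependent affine function $Z^*$ of $b$ with $\partial Z^*$ bounded, integration by parts gives
$$\big|\mathrm E[\psi'(Z^*)\,\partial Z^*+\psi(Z^*)\Upsilon]\big|\le\sup|\psi|\cdot\mathrm E|\partial\log\pi| . \tag{A.17}$$
The function $\psi$ may depend on the data.

*Step 2: proof of (7).* On $\{h_1\ge1+g\}$, (A.5) gives $D\succeq gI/2$ outside an event of vanishing probability. We may therefore restrict to a data-measurable event $\mathcal E\subset\{h_1\ge1+g\}$, losing probability $o(1)$, on which $\hat v=e'\hat Ve\ge1/2$ and $\|\hat V_1\|$ is at most a constant depending on $(g,K,\bar\theta)$. On $\mathcal E$ take
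$$s=\hat V_1e/\sqrt{\hat v},\qquad t=e/\sqrt{\hat v},$$
and take $s=t=0$ elsewhere.

By (A.7) and (A.15), $\partial Z=1+o_p(1)$ on $\mathcal E$, and $\partial Z$ is bounded. By (A.3), (A.6) and (A.16),
$$\sqrt{\hat v}\,\partial\log p_2=\sqrt Te'(\hat b-\tilde b)+o_p(1).$$
By (A.15), $\sqrt{\hat v}\,\partial\log p_1=\sqrt Te'(\tilde b-b)+o_p(1)$. Adding the two gives $\Upsilon=-Z+o_p(1)$ on $\mathcal E$.

The Stein equation $\psi'(z)-z\psi(z)=\mathbf 1\{z\in\mathcal A\}-\int_{\mathcal A}d\Phi$ has a solution with $|\psi|\le2$ and $|\psi'|\le2$ (Chen et al., 2011, Lemma 2.4). Hence $|z\psi(z)|\le3$. Write
$$\psi'(Z)-Z\psi(Z)=\{\psi'(Z)\,\partial Z+\psi(Z)\Upsilon\}+\psi'(Z)(1-\partial Z)-\psi(Z)(Z+\Upsilon).$$
On $\mathcal E$ the last two terms are $o_p(1)$. They are also bounded in $L^2$, because $|\psi(Z)(Z+\Upsilon)|\le3+2|\Upsilon|$. Their expectations on $\mathcal E$ therefore vanish, and (A.17) proves (7).

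*Step 3: proof of (8).* By (A.4) and (A.13), $H=O_p(1)$. Also $\Xi=\Xi_0+o_p(1)$ for the nonrandom matrix $\Xi_0=(b_0,I_K)'Q_0^{-1/2}$. Thus the statistic $\Xi_0'H\Xi_0-I$ equals $D+o_p(1)$. Let $x_0$ be a unit eigenvector for its smallest eigenvalue.

On $\{h_1<1+g\}$ take $s=Q_0^{1/2}x_0/\|Q_0^{1/2}x_0\|$, and take $s=0$ elsewhere. Take $t=0$. On this event (A.5) gives $\|D^{1/2}Q^{-1/2}s\|^2\le g+o_p(1)$. By (A.3) and (A.16),
$$|\Upsilon|\le\sqrt g\,\|n_1\|+o_p(1).$$
Since $\Upsilon$ is bounded in $L^2$, we obtain $\mathrm E|\Upsilon|\le\sqrt{Kg}+o(1)$.

Apply (A.17) with $Z^*=\sqrt Ts'(b-\check b)$ and $\psi(z)=\max\{-M,\min(z,M)\}$. On the event, $\partial Z^*=1+o(1)$, and $\sqrt T\|\check b-b\|<M$ implies $\psi'(Z^*)=1$. This proves (8). □

## A.3 Proof of Corollary 2.1

*Proof.* The statistic $h_1$ is unaffected by $O$ and by the factor mean. The other perturbations in (6) are contiguous to the central model, because $K$ is fixed and $B_0'\Sigma_{e,0}^{-1}B_0$ is bounded. So $h_1\ge1+g$ with probability tending to one under $\Pi_\sigma$, where we may take $g\le1$.

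Apply (7) to $\mathcal A=\sqrt{T/\hat v}\,(\mathcal C-e'\hat b)$. Among sets of a given Lebesgue measure, the centered interval has the largest Gaussian measure. Therefore
$$1-\alpha\le\mathrm E\big[2\Phi\big(z_\alpha|\mathcal C|/|\hat{\mathcal C}|\big)-1\big]+c_g/\sigma+o(1).$$
The function $x\mapsto2\Phi(z_\alpha x)-1$ is concave and strictly increasing on $[0,\infty)$, and it equals $1-\alpha$ at $x=1$. Apply Jensen's inequality, bound the prior average by the supremum, and let $T\to\infty$ and then $\sigma\to\infty$. □

## A.4 Proof of Proposition 3.1

*Proof.* Rotate the factors so that $C'C=\operatorname{diag}(\rho_1,\dots,\rho_K)$. Here $F=RC+\eta(I-C'C)^{1/2}$, with $R$ and $\eta$ independent standard Gaussian matrices.

The right singular vectors $u_i$ of $R$ are Haar distributed and independent of the $\ell_i$. The vectors $\sqrt NC'u_i$ can therefore be represented as independent $\mathbb N(0,C'C)$ vectors, multiplied by a common matrix $I+o_p(1)$. Since $Q\to_pI$, the law of large numbers within blocks gives
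$$\sum_Iw_I\big\|M_I-(I-C'C+x_IC'C)\big\|\to_p0,$$
where $x_I$ is the block average of $\ell_i/N$. The inverse moment bound in Step 3 of Lemma 2 lets us pass to inverses.

The values $\ell_i/N$ are ordered and bounded in probability, and $L/T\to0$, so block averaging does not change their limiting distribution. Hence $J\to_p\operatorname{diag}(j_k)$, where
$$j_k=\operatorname*{plim}\ T^{-1}\operatorname{tr}\{(1-\rho_k)I+\rho_kRR'/N\}^{-1}.$$
By the theorem of Marchenko and Pastur (1967), this limit exists and solves
$$\frac1{j_k}=1-\rho_k+\frac{\rho_k}{1+\rho_kj_k/\gamma}.$$
Thus $\Gamma=1-1/j_k$ lies in $(0,1)$ and satisfies $\gamma\Gamma^2-(\gamma+\rho_k)\Gamma+\rho_k^2=0$. The only such root is $\Gamma_\gamma(\rho_k)$. Finally, (A.7) with $b=0$ gives $\hat V=I+D^{-1}+o_p(1)=(I-J^{-1})^{-1}+o_p(1)$, which completes the proof. □
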